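\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\match}{\textnormal{\textsc{Match}}_{\Pi}}
\newcommand{\mixnmatch}{\textnormal{\textsc{Mix-and-Match}}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Mix and Match by Marginal Contributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In pairwise kidney exchange, each hospital owns some of the vertices of an
undirected graph and wants as many of them matched as possible. It may withhold
vertices from the exchange and afterwards match its leftover vertices to one
another. Ashlagi, Fischer, Kash, and Procaccia proved that in this model their
randomized \mixnmatch{} mechanism is universally strategyproof and matches, in
expectation, at least half the optimal number of vertices.

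We give a short, self-contained proof of their theorem for any number of
hospitals. Strategyproofness follows by subtracting two instances of one lemma,
which shows that each hospital receives its marginal contribution to a certain
optimization problem. The approximation ratio follows by counting edges.
\end{abstract}

\section{Introduction}

A kidney patient whose willing donor is incompatible can still receive a
transplant by swapping donors with another patient in the same position. Such
swaps are easier to find in a large pool, but the pool is assembled from the
reports of hospitals, and a hospital may serve its own patients better by
keeping some of them back.

In graph terms, donor-patient pairs are vertices, possible swaps are edges, and
hospitals are agents that own disjoint sets of vertices. A mechanism chooses a
matching on the reported vertices, after which an agent may match its remaining
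vertices among themselves. The mechanism is \emph{strategyproof} (SP) if hiding
vertices never increases the number of an agent's vertices that end up matched.
No SP mechanism always returns a maximum matching, an observation that Ashlagi
et al.~\cite{AFKP10} credit to Roth, S\"onmez, and \"Unver. The main theorem
of~\cite{AFKP10} is that half of the optimum can nonetheless be guaranteed in
expectation. Our purpose is to prove that theorem more simply.

\medskip
\noindent\textbf{Our results.}
Section~\ref{sec:det} concerns the deterministic mechanism $\match$
of~\cite{AFKP10}. It splits the agents into two sides according to a bipartition
$\Pi$, forbids edges between different agents on the same side, and insists on
a maximum matching within each agent. Subject to this it maximizes cardinality,
and settles ties by a fixed priority order. We reprove Theorem~5.1
of~\cite{AFKP10}.

\medskip
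\noindent\textsc{Theorem~\ref{thm:sp}.}
\emph{$\match$ is SP, whatever the number of agents and the bipartition $\Pi$.}
\medskip

The original proof follows an alternating path between the truthful and the
manipulated outcome, recording how it enters and leaves the vertex set of each
agent. It branches on whether the manipulator loses internal edges, then on the
sizes of the two matchings, and then on the priority order, and its last branch
requires a separate exchange along a tail of the path.

We instead prove a property of the mechanism on a single graph, with no
reference to manipulation (Lemma~\ref{lem:prefix}): the first $k$ agents of
either side jointly get as much as the constraints of the \emph{other} side
permit. The proof switches one alternating path and examines only its two ends.
Now let $S$ be the set of agents ahead of $i$ on its side. By the lemma, hiding
vertices of $i$ cannot raise the total utility of $S\cup\{i\}$, and cannot lower
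that of $S$. So it cannot help $i$.

Section~\ref{sec:rand} turns to \mixnmatch, which draws $\Pi$ at random. There
we obtain the main result of~\cite{AFKP10}, its Theorem~6.1.

\medskip
\noindent\textsc{Theorem~\ref{thm:main}.}
\emph{\mixnmatch{} is universally SP and has approximation ratio at most $2$,
whatever the number of agents.}
\medskip

The original proof of the ratio builds an auxiliary matching, path by path, from
a second symmetric difference. We show that this construction can be dropped:
an arbitrary union of maximum internal matchings will do.

\medskip
\noindent\textbf{Open problems and future work.}
We improve no approximation ratio, and do not address the conjecture
of~\cite{AFKP10} that deterministic SP mechanisms cannot achieve a constant
ratio for three or more agents. Our lemma relies on exchanges being pairwise and
unweighted. It would be interesting to find an analog without these assumptions.

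\section{Related Work}

\noindent\textbf{Work on incentives in kidney exchange.}
The mechanisms and both theorems are due to Ashlagi et
al.~\cite{AFKP10,AFKP15}; our comparisons and theorem numbers refer to the arXiv
text of~\cite{AFKP10}. Like them, we use alternating paths, and the fact that an
edge between two agents survives a random bipartition with probability $1/2$.
Caragiannis et al.~\cite{CFP15} give a $3/2$-approximation for two agents that is
SP in expectation. Esfandiari and Kortsarz~\cite{EK15} reduce the variance of the
agents' utilities, taking the guarantees of \mixnmatch{} as given, and note that
pairwise independent coins suffice. We are not aware of an earlier proof of
either theorem along the present lines.

\medskip
\noindent\textbf{Work on priorities and marginal contributions.}
Our ingredients have classical models. A greedy basis of a matroid is optimal on
every initial segment of the order~\cite{Edmonds71}, and Roth et
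al.~\cite{RSU05} use the matroid of matchable vertex sets to study priority
mechanisms in which the agents are single donor-patient pairs. Chen et
al.~\cite{CGL11} show that the greedy algorithm is truthful when agents can hide
elements of a matroid. Lemma~\ref{lem:prefix} is a statement of the greedy type
for $\match$. Aligning incentives by giving each agent its marginal contribution
is the idea of Vickrey, Clarke, and Groves~\cite{Vickrey61,Clarke71,Groves73},
although here it happens without payments. Finally, the count in
Section~\ref{sec:rand} is the textbook one for maximal matchings, which
\cite{AFKP10} applies to the case of two agents. Our proofs of the two theorems
invoke no result from these papers.

\section{Preliminaries}

Let $G=(V,E)$ be a finite undirected graph whose vertex set is the disjoint union
of sets $V_j$, one for each agent $j\in N=\{1,\dots,n\}$. An edge is
\emph{internal} if both its ends belong to the same agent, and \emph{external}
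otherwise. For a matching $M$, let $M_{jj}$ be the set of its edges inside $V_j$,
and let $u_j(M)$ be the number of vertices of $V_j$ that it matches. For
$S\subseteq N$ put $u_S(M)=\sum_{j\in S}u_j(M)$. We write $\nu_j$ for the size of
a maximum matching of the induced subgraph $G[V_j]$, so that
$|M_{jj}|\le\nu_j$ always.

A deterministic mechanism $f$ assigns a matching to every such graph. Suppose
that agent $i$ hides a subset of $V_i$, leaving the induced subgraph $G'$, and
then adds a matching $\hat M$ of $G[V_i]$ that is vertex-disjoint from $f(G')$.
Thus $\hat M$ may use both hidden vertices and reported vertices left unmatched.
We call $f$ \emph{SP} if in every such situation
\[
u_i(f(G))\ \ge\ u_i\bigl(f(G')\cup\hat M\bigr).
\]
A randomized mechanism is \emph{universally SP} if it is a fixed probability
distribution over deterministic SP mechanisms. By averaging, it is then also SP
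in expectation. It has \emph{approximation ratio at most $\alpha$} if
$\mathbb{E}\,|f(G)|\ge|M^*|/\alpha$ for every graph $G$ and maximum matching
$M^*$ of $G$. Since $u_N(M)=2|M|$, this is equally a guarantee on social welfare.

We need one elementary fact. For matchings $M$ and $K$, the components of the
symmetric difference $M\sd K$ are alternating paths and cycles. If $P$ is one of
them, then $M\sd P$ and $K\sd P$ are matchings. Passing from $M$ to $M\sd P$
leaves the set of matched vertices unchanged if $P$ is a cycle, and changes it at
exactly the two ends of $P$ if $P$ is a path.

\section{Deterministic Mechanisms}
\label{sec:det}

Fix a bipartition $\Pi=(\Pi_1,\Pi_2)$ of $N$, where a side may be empty, and a
priority order on $N$. (In~\cite{AFKP10} the agents of $\Pi_1$ come first, but
any fixed order works.) Say that a matching $M$ \emph{respects} a set
$T\subseteq N$ if
\begin{itemize}
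\item every external edge of $M$ joins the two sides of $\Pi$, and
\item $|M_{jj}|=\nu_j$ for all $j\in T$.
\end{itemize}
A matching that respects $N$ is \emph{feasible}. A union of maximum matchings of
the graphs $G[V_j]$ is one example. The mechanism can now be stated as follows.

\medskip
\noindent$\match$
\begin{enumerate}
\item Form the set of feasible matchings of $G$ that have the most edges.
\item Return one whose vector of utilities, listed in priority order, is
lexicographically largest. Any remaining tie is broken arbitrarily.
\end{enumerate}

For intuition, take the path $v_1v_2v_3v_4$ with $V_1=\{v_1,v_4\}$ and
$V_2=\{v_2,v_3\}$, and place the two agents on opposite sides. The mechanism must
return $\{v_2v_3\}$. The requirement $|M_{22}|=\nu_2$ thus costs agent~$1$ two
matched vertices, but it costs agent~$2$ nothing. This is a general phenomenon:
the leading agents of a side would gain nothing in total if the internal
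requirements of their own side were lifted.

\begin{lemma}
\label{lem:prefix}
Let $A$ be either side of $\Pi$ and $B$ the other, and let $S$ consist of the
first $k\ge0$ agents of $A$ in priority order. Then $M=\match(G)$ satisfies
$u_S(M)\ge u_S(K)$ for every matching $K$ of $G$ that respects $B$.
\end{lemma}

\begin{proof}
For a matching $L$ put $b(L)=u_A(L)-u_B(L)$. Edges between the two sides
contribute nothing to $b$, so if $L$ respects $B$ then
$b(L)=2\sum_{j\in A}|L_{jj}|-2\sum_{j\in B}\nu_j$. As
$|L_{jj}|\le\nu_j=|M_{jj}|$ for all $j$, it follows that
\begin{equation}
\label{eq:balance}
\text{if $L$ respects $B$, then $b(L)\le b(M)$, with equality only if $L$ is
feasible.}
\end{equation}

Suppose that $K$ respects $B$ and $u_S(K)>u_S(M)$. The components of $M\sd K$ are
vertex-disjoint, and switching all of them turns $M$ into $K$. So for some
component $P$, the matching $L=M\sd P$ has $u_S(L)>u_S(M)$. Then $P$ is a path,
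and one of its ends, $v$, belongs to an agent in $S$ and is matched by $L$ but
not by $M$. Let $w$ be the other end.

The matching $L$ respects $B$. Indeed, its external edges come from $M\cup K$,
and for $j\in B$ the numbers $|L_{jj}|$ and $|(K\sd P)_{jj}|$ are each at most
$\nu_j$ and add up to $|M_{jj}|+|K_{jj}|=2\nu_j$.

In passing from $M$ to $L$, the value of $b$ changes by $+1$ at $v$ and by $\pm1$
at $w$. By~\eqref{eq:balance}, the change at $w$ is $-1$ and $L$ is feasible. So
either $w$ is on side $B$ and becomes matched, or $w$ is on side $A$ and becomes
unmatched. In the first case $|L|>|M|$. In the second case $|L|=|M|$, and the
owner of $w$ lies in $A\setminus S$ because $u_S(L)>u_S(M)$, so $L$ moves one
unit of utility to an agent of higher priority. Either way the mechanism prefers
$L$ to $M$, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:sp}
$\match$ is SP, whatever the number of agents and the bipartition $\Pi$.
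\end{theorem}

\begin{proof}
Let agent $i$ hide vertices, leaving $G'$, and then add $\hat M$. Put
$M=\match(G)$, $M'=\match(G')$, and $K=M'\cup\hat M$. Let $A$ be the side of $i$,
let $B$ be the other side, and let $S$ be the set of agents in $A$ that precede
$i$. Note that $G'[V_j]=G[V_j]$ for all $j\in B$.

The matching $K$ respects $B$ in $G$, and $u_S(K)=u_S(M')$.
Lemma~\ref{lem:prefix}, applied to $G$ and $S\cup\{i\}$, therefore gives
\[
u_S(M)+u_i(M)\ \ge\ u_S(M')+u_i(K).
\]
Next, delete from $M$ all edges that meet $V_i$. What remains is a matching of
$G'$ that respects $B$. It still gives $S$ utility $u_S(M)$, since no edge of $M$
joins $i$ to another agent in $A$. Lemma~\ref{lem:prefix}, applied to $G'$ and
$S$, therefore gives
\[
u_S(M)\ \le\ u_S(M').
\]
Subtracting, we get $u_i(M)\ge u_i(K)$.
\end{proof}

\section{Randomized Mechanisms}
\label{sec:rand}

A fixed bipartition may forbid the only edge of the graph. Ashlagi et
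al.~\cite{AFKP10} avoid this by leaving the bipartition to chance.

\medskip
\noindent\mixnmatch
\begin{enumerate}
\item Assign the agents to $\Pi_1$ or $\Pi_2$ by independent fair coins.
\item Return $\match(G)$.
\end{enumerate}

\begin{theorem}
\label{thm:main}
\mixnmatch{} is universally SP and has approximation ratio at most $2$, whatever
the number of agents.
\end{theorem}

\begin{proof}
The distribution of $\Pi$ does not depend on the reports, so the first claim
follows from Theorem~\ref{thm:sp}.

For the second, fix a maximum matching $M^*$ of $G$ and a union $I$ of maximum
matchings of the graphs $G[V_j]$. Let $F$ be the set of edges of $M^*$ that share
no vertex with $I$. Each of the $2|I|$ vertices matched by $I$ lies on at most
one edge of $M^*$, so $|F|\ge|M^*|-2|I|$. Every edge of $F$ is external, since an
internal one could be added to $I$, and hence joins the two sides of $\Pi$ with
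probability $1/2$. The edges of $F$ that do so form, together with $I$, a
feasible matching, and $\match(G)$ is at least as large. Thus
\[
\mathbb{E}\,|\match(G)|\ \ge\ |I|+\tfrac12|F|\ \ge\ \tfrac12|M^*|. \qedhere
\]
\end{proof}

The four-vertex path of Section~\ref{sec:det}, which is the example used
in~\cite{AFKP10}, shows that the ratio $2$ is attained.

\section*{Discussion}

The proof explains why $\match$ is SP. For $T\subseteq A$, let $W(T)$ be the
largest value of $u_T$ over the matchings that respect $B$. If $S$ is the set of
agents that precede $i$ in $A$, then Lemma~\ref{lem:prefix} says that
\[
u_i(\match(G))=W(S\cup\{i\})-W(S).
\]
The first term is a maximum over a set that contains every outcome $i$ can reach
by hiding vertices and matching privately. The second term does not depend on
$V_i$, because $i$ cannot be matched with anyone in $S$. Agent $i$ thus faces the
same incentives as under a Groves mechanism.

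The shorter analysis of the ratio also loses nothing. The original proof shows
along the way that the expected size of the output is at least $a+e/2$, where $a$
and $e$ are the numbers of internal and external edges of $M^*$. To recover this,
obtain $I$ by repeatedly augmenting each $M^*_{jj}$ within $G[V_j]$ until it is
maximum. Augmentation never unmatches a vertex, so $I$ matches the $2a$ ends of
the internal edges of $M^*$ and just $2(|I|-a)$ other vertices. Hence
$|F|\ge e-2(|I|-a)$, that is, $|I|+|F|/2\ge a+e/2$.

\end{document}
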